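# Storage, scans and the limits of subsampling for one regression coefficient with a dense nuisance parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** Decorrelated score subsampling estimates a coefficient of interest from fewer rows than there are covariates, but its theory assumes sparsity. We ask what any procedure can achieve without sparsity if it scans the data $R$ times and keeps $rp$ bits, where $p$ is the number of covariates. For least squares we take the worst case over data sets and row orders, with a fixed condition number and a sample size polynomial in $p$. If $(R\log p)^4\le r\le p/(R\log p)^{100}$, the minimax error for one coefficient of the full data estimator decays exponentially in $\min\{R\log p/\log(p/r),\,R+\log p\}$, up to constant factors in the exponent. Hence no procedure with a bounded number of scans and $r\le p^{1-\eta}$, $\eta>0$ fixed, is uniformly consistent, whatever its sampling probabilities and its estimator. Once $R$ exceeds a multiple of $\log(p/r)$, the error is $\rho^{2R}r^{-1/2}$ up to a factor $(R\log p)^2$, where $\rho$ is the conjugate gradient rate. The inconsistency result also holds for logistic regression, and there it extends to independent observations when the procedure is invariant to the order of the rows.

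**Keywords** decorrelated score, lower bound, massive data, nuisance parameter, optimal transport, subsampling

**MSC(2020)** 62R07, 62J05, 68W27, 68Q11

## 1 Introduction

When a data set is too large to hold in memory, a common remedy is to read it a few times, retain a small part and fit the model to that part. Let $\mathcal F_n=\{(y_i,x_i),\,i=1,\dots,n\}$ be the full data, with $x_i\in\mathbb R^p$, and let $\beta_{\rm F}$ be the full data estimator in a generalized linear model (GLM). Wang et al. [28] and Ai et al. [1] chose response-dependent subsampling probabilities that minimize the asymptotic variance of a weighted estimator of $\beta_{\rm F}$. Their methods need more rows than covariates.

Often only one effect matters. Write $x=(z,u^{\rm T})^{\rm T}$ and $\beta=(\theta,\gamma^{\rm T})^{\rm T}$, where the scalar $\theta$ is the target and $\gamma$ is a nuisance parameter. Gao et al. [12] combined subsampling with the decorrelated score of Ning and Liu [23]. They estimated $\theta_{\rm F}$ at the root-subsample-size rate even when the subsample has far fewer than $p$ rows, assuming that both the regression vector and the projection of $z$ on $u$ are sparse. Shao et al. [27] developed a related method for partially linear models.

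These results optimize the probabilities for a given estimator. They leave open how far the data can be reduced when only $\theta_{\rm F}$ is wanted, and whether a structural assumption is needed at all. Classical minimax bounds cannot settle this, because a subsampling algorithm inspects every row before deciding what to keep. What limits such an algorithm is its storage and its number of scans.

Three lines of earlier work come closest.

- Quadratic lower bounds for recovering the whole regression vector are known for one scan or one communication round (see [3, 8, 9]). Arjevani and Shamir [3] asked for bounds with several rounds and no restriction on the algorithm. A constant error in the vector is, however, compatible with an error of order $p^{-1/2}$ in each coordinate.
- Lower bounds for linear systems and spectral sums are known when the algorithm sees the matrix only through matrix-vector products (see [7, 11, 26]). A procedure in our sense may form nearly $r$ such products in one scan, or store any other function of the data.
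- Kong and Valiant [20] showed that $p^{1-\Theta(1/\log(1/\epsilon))}$ independent observations are necessary and sufficient to estimate the explained variance of a well-conditioned linear model to a fixed accuracy $\epsilon$. Their lower bound concerns estimators that see only those observations.

Our contributions are as follows. Put $\ell=\log p/\log(p/r)$.

(1) For least squares with a fixed condition number and $r\le p/(R\log p)^{100}$, every procedure with $R$ scans and $rp$ bits has worst-case error at least $e^{-CR\ell}$ for $\theta_{\rm F}$. If $R$ is bounded and $r\le p^{1-\eta}$, this bound is a positive constant. The same impossibility holds for logistic regression. To our knowledge, no dimension-free lower bound for a single coefficient was known for unrestricted procedures with this much storage.

(2) For least squares we construct a randomized decorrelated score estimator in which storage multiplies the effect of the scans by a factor of order $\ell$. In the range stated in the abstract, it matches our lower bounds up to constants in the exponent. With many scans, it matches the exact exponent $2R$ and the factor $r^{-1/2}$.

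The main tool is a contraction inequality for random rotations in the Wasserstein distance. Several ingredients have known antecedents. The hard data are a block version of the tridiagonal example in [22], with a spherical form of pointer chasing [24]; compare also [19]. Multiplying gains over conditionally independent segments is the idea of the streaming XOR lemma [4]. The removal of exceptional directions in Lemma A.3 is in the spirit of the density-restoring arguments of [14].

Section 2 defines the procedures and the estimator. Section 3 states the upper and lower bounds. Section 4 combines them and treats logistic regression. Section 5 concludes, and all proofs are in Appendix A.

## 2 Methodology

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm HS}$ for the Frobenius norm, and $e$ for the first coordinate vector. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. For least squares,
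$$
H=\frac1n\sum_{i=1}^n x_ix_i^{\rm T},\qquad b=\frac1n\sum_{i=1}^n y_ix_i,\qquad \beta_{\rm F}=H^{-1}b,\qquad \theta_{\rm F}=e^{\rm T}\beta_{\rm F}.
$$

### 2.1 Subsampling algorithms as procedures with limited storage

**Definition 2.1.** Let $R$ and $r$ be positive integers. An *$(R,r)$-procedure* has a state of $rp$ bits and free access to a random seed independent of the data. It reads the rows $R$ times in their stored order. At each row, the new state is an arbitrary measurable function of the old state, the row, the scan and row numbers, and the seed. The output is a measurable function of the final state and the seed. The procedure is *order-invariant* if permuting the rows does not change the distribution of the output.

**Remark 2.2.** Suppose that numbers are stored with $w$ bits. The two-step algorithm of [12], with subsample sizes $r_1$ and $r_2$, draws its pilot in one scan and its weighted subsample, by reservoir sampling, in a second. It is therefore a $(2,r)$-procedure with $r=O(w(r_1+r_2))$. Thus $r$ is the subsample size up to the word length. Definition 2.1 also covers further sampling steps, sketches, and corrections based on full data scores. It places no limit on computing time.

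### 2.2 A randomized decorrelated score estimator

Suppose that the eigenvalues of $H$ lie in $[\kappa^{-1},1]$, where $\kappa>1$. With $T_{2R}$ the Chebyshev polynomial of degree $2R$, define
$$
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad 
\zeta=\frac{2}{\rho^{2R}+\rho^{-2R}},\qquad
Q(t)=\zeta\,T_{2R}\Big(\frac{\kappa+1-2\kappa t}{\kappa-1}\Big),\qquad 
\tilde Q(t)=\frac{1-Q(t)}{t}.
$$
Then $Q(0)=1$, the polynomial $\tilde Q$ has degree $2R-1$, and $\|Q(H)\|\le\zeta<1$. Hence
$$
\theta_{\rm F}=\sum_{l\ge0}e^{\rm T}Q(H)^l\tilde Q(H)b. \tag{2.1}
$$

The first term is a one-step decorrelated score estimator. To see this, factor $Q=Q_1Q_2$ into polynomials of degree $R$ with $Q_1(0)=Q_2(0)=1$. Put $\hat\beta=(I-Q_1(H))H^{-1}b$ and $\hat w=(I-Q_2(H))H^{-1}e$. Then
$$
e^{\rm T}\tilde Q(H)b=e^{\rm T}\hat\beta+\hat w^{\rm T}(b-H\hat\beta),
$$
and $\hat w$ approximates $H^{-1}e$, which is proportional to the decorrelating direction $(1,-W_{\rm F})^{\rm T}$ of [12]. That $R$ matrix-vector products give bilinear forms of degree $2R$ is classical (see [13]).

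The later terms of (2.1) have too high a degree to be computed in this way. We estimate them by inserting random sign projections (see [17]) between the factors. This resembles the stitching of short random walks in [10].

**Algorithm 1** Randomized decorrelated score algorithm

**Step 1** (Scanning). Draw independent uniform vectors $g_{li}\in\{-1,1\}^p$ for $1\le l\le L$ and $1\le i\le s$. In scan $t=1,\dots,R$, compute $H^te$, $H^{t-1}b$ and all $H^tg_{li}$.

**Step 2** (Estimation). Let $S_l=s^{-1}\sum_ig_{li}g_{li}^{\rm T}$, $v_0=\tilde Q(H)b$ and $v_l=Q(H)S_lv_{l-1}$. Return
$$
\tilde\theta=\sum_{l=0}^Le^{\rm T}v_l .
$$

The vectors $v_l$ are never formed. Step 2 needs only the numbers $g^{\rm T}Q(H)g'$ and $g^{\rm T}\tilde Q(H)b$ with $g,g'\in\{e\}\cup\{g_{li}\}$. These are linear combinations of inner products of available vectors.

## 3 Upper and lower bounds

**Assumption 3.1.** *The full data satisfy $\kappa^{-1}I\preceq H\preceq I$ and $n^{-1}\sum_iy_i^2\le1$, where $\kappa>1$.*

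No sparsity is imposed, and the order of the rows is arbitrary. Let $\mathcal E(R,r)$ be the infimum of the numbers $\epsilon$ for which some $(R,r)$-procedure satisfies
$$
{\rm P}(|\hat\theta-\theta_{\rm F}|\le\epsilon\mid\mathcal F_n)\ge2/3
$$
for every $\mathcal F_n$ obeying Assumption 3.1. The first theorem gives the accuracy of Algorithm 1.

**Theorem 3.2.** *Let $n\ge p\ge2$, $1\le s\le p$ and $0\le L\le2\log p$. Under Assumption 3.1,*
$$
\{{\rm E}(\tilde\theta-\theta_{\rm F})^2\}^{1/2}\le \epsilon_{s,L}:=\sqrt\kappa\Big\{\zeta^{L+1}+\frac{4\zeta}{\sqrt s}\sum_{l=0}^{L-1}\big(\zeta\sqrt{2p/s}\big)^l\Big\}.
$$
*Moreover, $\mathcal E(R,r)\le2\epsilon_{s,L}$ whenever $r\ge C_\kappa s(R\log n)^3$, where $C_\kappa$ depends only on $\kappa$.*

The next theorem is the main result.

**Theorem 3.3.** *There are absolute constants $c$ and $p_0$ such that, if $p\ge p_0$, $n\ge2p$ and $r\le p/(R\log p)^{100}$, then*
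$$
\mathcal E(R,r)\ge c(1-\rho)\,\rho^{201R\ell}e^{-50\ell},\qquad \ell=\frac{\log p}{\log(p/r)} .
$$

**Remark 3.4.** In the hard data, $\theta_{\rm F}$ is proportional to an entry of a long product of orthogonal matrices. We show that no direction can be followed through $4R$ consecutive factors, even if the direction is chosen after all scans are finished. After a little smoothing, each such segment divides the surviving information by a power of $p/r$. A number of segments of order $\ell$ therefore leaves almost none. The numerical constants have not been optimized.

For many scans, a different ordering of the same data gives a stronger bound.

**Theorem 3.5.** *There is an absolute constant $c$ such that, if $n\ge2p$ and $r\le cp/R^5$, then*
$$
\mathcal E(R,r)\ge c(1-\rho)\frac{\rho^{2R+3}}{R^2\sqrt r}.
$$

## 4 Optimal trade-off between storage and scans

### 4.1 Least squares

**Theorem 4.1.** *Fix $\kappa>1$ and $a_0\ge2$. There are constants $c$, $C$ and $p_0$, depending only on $\kappa$ and $a_0$, such that the following holds when $p\ge p_0$, $2p\le n\le p^{a_0}$ and*
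$$
(R\log p)^4\le r\le p/(R\log p)^{100}.
$$

(i) *With $\Phi=\min\{R\ell,\,R+\log p\}$,*
$$
e^{-C\Phi}\le\mathcal E(R,r)\le Ce^{-c\Phi}.
$$

(ii) *If also $\rho^{2R}\le r/p$, then*
$$
\frac{c}{R^2}\,\frac{\rho^{2R}}{\sqrt r}\le\mathcal E(R,r)\le C(R\log p)^2\,\frac{\rho^{2R}}{\sqrt r}.
$$

**Remark 4.2.** In this range, uniformly consistent estimation is possible if and only if $R\ell\to\infty$. With a bounded number of scans, this means $r=p^{1-o(1)}$, so the storage must have the same exponent as that of the whole matrix $H$. For $R=1$ and a small fixed accuracy $\epsilon$, part (i) gives $r=p^{1-\Theta(1/\log(1/\epsilon))}$, the form found in [20] for independent samples. Part (ii) shows that the factor $r^{-1/2}$, familiar from subsampling, is essentially all that storage can contribute when the scans are many.

### 4.2 Logistic regression and independent observations

Let $\mathcal P(p,\kappa,C_0)$ be the class of distributions of $(y,x)\in\{0,1\}\times\mathbb R^p$ such that:

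- $\kappa^{-1}I\preceq{\rm E}xx^{\rm T}\preceq I$;
- ${\rm E}(v^{\rm T}x)^4\le C_0\|v\|^4$ for all $v$;
- the logistic risk has a unique minimizer $\beta_0=(\theta_0,\gamma_0^{\rm T})^{\rm T}$, and $\|\beta_0\|\le1$.

The logistic model need not be correctly specified.

**Theorem 4.3.** *Fix $\kappa>1$, $R\ge1$ and $\eta\in(0,1)$. There are positive constants $\epsilon_0$, $C_0$ and $p_0$, depending only on these, such that the following holds for $p\ge p_0$ and $r\le p^{1-\eta}$.*

(i) *For some $n\le C_0p^2$, no $(R,r)$-procedure estimates the logistic coefficient $\theta_{\rm F}$ within $\epsilon_0$, with probability at least $2/3$, on every data set whose empirical distribution is in $\mathcal P(p,\kappa,C_0)$.*

(ii) *For every $n$, no order-invariant $(R,r)$-procedure applied to $n$ independent observations estimates $\theta_0$ within $\epsilon_0$, with probability at least $2/3$, under every distribution in $\mathcal P(p,\kappa,C_0)$.*

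**Remark 4.4.** The algorithms in [1, 12, 28] treat the rows symmetrically. Part (ii) shows that no redesign of such an algorithm, with boundedly many steps and $r\le p^{1-\eta}$, can dispense with a structural assumption such as sparsity. This is so however large $n$ is. Part (ii) does not cover methods that exploit a random order, such as stochastic gradient descent.

## 5 Conclusions

For well-conditioned least squares, and in the range of Theorem 4.1, we have determined how storage and scans combine in the estimation of one coefficient. Storage multiplies the effect of the scans by a factor of order $\log p/\log(p/r)$ until the error is polynomially small. With many scans it contributes a factor of about $r^{-1/2}$.

Some questions remain open. The constant in the exponent of Theorem 4.1(i) is not determined. For logistic regression we have proved a lower bound only. Finally, the hard distributions are mixtures of several subpopulations, and we do not know whether Theorem 4.3(ii) holds for a correctly specified model with Gaussian covariates.

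## Appendix A

Let $N\ge8$, and let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^N$. "Haar" refers to $SO(N)$. We write $W_2$ for the quadratic Wasserstein distance with Euclidean cost, KL for relative entropy and TV for total variation distance.

Let $P_t$ be the heat semigroup generated by the spherical Laplacian, and let $h_t(v,v')$ be its kernel relative to $\sigma$. The semigroup commutes with rotations. If $\mu$ has a smooth positive density $f$ relative to $\sigma$, put
$$
\mathcal I(\mu)=\int(\nabla\log f)(\nabla\log f)^{\rm T}d\mu,
$$
where the spherical gradient is regarded as a vector in $\mathbb R^N$. We use four published facts.

**(F1)** Every law $\nu$ on $SO(N)$ has a coupling $(A,A^\circ)$ with Haar measure such that ${\rm E}\|A-A^\circ\|_{\rm HS}^2\le C\,{\rm KL}(\nu\|{\rm Haar})/N$. This follows from the logarithmic Sobolev inequality on $SO(N)$ (see [21]) and the theorem of [25].

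**(F2)** For every law $\mu$ on the sphere and $t>0$,
$$
{\rm KL}(P_t\mu\|\sigma)\le CW_2^2(\mu,\sigma)/t,\qquad {\rm tr}\,\mathcal I(P_t\mu)\le CW_2^2(\mu,\sigma)/t^2 .
$$
The first inequality holds under nonnegative curvature (see [5, 6]). The second follows from it, since ${\rm tr}\,\mathcal I(P_t\mu)=-\frac{d}{dt}{\rm KL}(P_t\mu\|\sigma)$ is nonincreasing in $t$ (see [5]).

**(F3)** Let $\pi\ll\pi'$ be laws on a finite set. From a sequence of independent draws from $\pi'$, one can select an index whose draw has law $\pi$. The index has expected length at most $C\{{\rm KL}(\pi\|\pi')+1\}$ in a fixed prefix-free code (see [16]).

**(F4)** Let two parties hold jointly normal vectors $\xi,\xi'\sim N(0,I)$ with ${\rm E}\xi\xi'^{\rm T}=\phi I$. Let $\mathsf T_\phi$ be the law of the transcript of an interactive protocol with private randomness and at most $2^B$ possible transcripts. Then ${\rm KL}(\mathsf T_\phi\|\mathsf T_0)\le\phi^2B$ (see [15, inequality (10) and Theorems 4 and 5]).

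*Proof of Theorem 3.2.* Since $\beta_{\rm F}^{\rm T}H\beta_{\rm F}\le1$, we have $\|\beta_{\rm F}\|\le\sqrt\kappa$. Thus $v_0=(I-Q(H))\beta_{\rm F}$ has norm at most $2\sqrt\kappa$. As ${\rm E}S_l=I$,
$$
|{\rm E}\tilde\theta-\theta_{\rm F}|=|e^{\rm T}Q(H)^{L+1}\beta_{\rm F}|\le\sqrt\kappa\,\zeta^{L+1}.
$$
For fixed $v$, direct calculation gives ${\rm E}\|S_lv\|^2\le(2p/s)\|v\|^2$ and ${\rm cov}(S_lv)\preceq(2\|v\|^2/s)I$. Hence ${\rm E}\|v_l\|^2\le4\kappa(2p\zeta^2/s)^l$, and conditioning on $v_{l-1}$ gives
$$
\|{\rm cov}(v_l)\|\le\zeta^2\|{\rm cov}(v_{l-1})\|+\frac{2\zeta^2}{s}{\rm E}\|v_{l-1}\|^2 .
$$
Since $2p/s\ge2$, iteration yields $\|{\rm cov}(v_l)\|\le(16\kappa/s)\zeta^{2l}(2p/s)^{l-1}$. Minkowski's inequality proves the first assertion.

For the second, round every data entry to a multiple of $2^{-w}$, where $2^{-w}\sqrt p\le1$. This changes $H$ and $b$ by at most $3\sqrt p\,2^{-w}$. The roots of $Q$ lie in $[\kappa^{-1},1]$. Therefore $Q$ and $\tilde Q$ have norms and Lipschitz constants at most $(C\kappa)^{2R}$ on matrices of norm at most $4$. Also $\|S_l\|\le p$. So $\tilde\theta$ changes by at most $2^{-w}\{(C\kappa)^{2R}p\}^{C(L+1)}$, which is below $\zeta^{L+1}/4$ for $w=C_\kappa(L+1)(R+\log p)$.

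On the rounded data, Step 1 can be carried out exactly after clearing denominators. It stores at most $(Ls+2)R$ vectors. Their entries, including partial sums, are integers of at most $CR(w+\log n)$ bits. The total is at most $C_\kappa ps(R\log n)^3$ bits. Markov's inequality now gives $\mathcal E(R,r)\le(\sqrt3+1/4)\epsilon_{s,L}$. □

All the lower bounds use the following data. Given $m\ge1$, put $k=2m$ and $N=\lfloor p/(k+1)\rfloor$. For $A_1,\dots,A_m,A_1',\dots,A_m'\in SO(N)$, define
$$
a=A_m\cdots A_1e,\qquad a'=A'_m\cdots A'_1e .
$$

**Lemma A.1.** *For $n\ge2p$, there is a data set satisfying Assumption 3.1 that consists of fixed rows and of $k$ blocks, each depending on one of the matrices only, such that*
$$
\theta_{\rm F}=\lambda\langle a,a'\rangle,\qquad\lambda\ge2(1-\rho^2)\rho^{k+1}.
$$
*The number $\lambda$ depends only on $\kappa$ and $k$.*

*Proof.* Let $(O_1,\dots,O_k)=(A_1,\dots,A_m,A_m'^{\rm T},\dots,A_1'^{\rm T})$ and $c_*=(1-\kappa^{-1})/4$. Split the first $(k+1)N$ coordinates of $\beta$ into $\beta^0,\dots,\beta^k\in\mathbb R^N$, and define $H$ by
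$$
\beta^{\rm T}H\beta=\Big\{\kappa^{-1}\|\beta\|^2+c_*\|\beta^0\|^2+c_*\|\beta^k\|^2\Big\}+\sum_{j=1}^kc_*\|\beta^j-O_j\beta^{j-1}\|^2 .\tag{A.1}
$$
Then $\kappa^{-1}I\preceq H\preceq(\kappa^{-1}+4c_*)I=I$.

The term in braces is a sum of $p$ squared multiples of coordinates, and each other term is a sum of $N$ squared linear forms. Take these $p+kN\le2p$ forms, multiplied by $\sqrt n$, as rows, and pad with zero rows. Let $e_*$ be the coordinate vector of the first entry of $\beta^k$. Give response $\sqrt n$ to the fixed row proportional to $e_*$, and response $0$ to all other rows. Then $b=(\kappa^{-1}+c_*)^{1/2}e_*$.

Substitute $\beta^j=O_j\cdots O_1\tilde\beta^j$. The relevant part of $H$ becomes $c_*T\otimes I$, where $T$ is tridiagonal of size $k+1$, with diagonal entries $2(\kappa+1)/(\kappa-1)=\rho+\rho^{-1}$ and off-diagonal entries $-1$. The corner entry of $T^{-1}$ is
$$
\frac1{\det T}=\frac{\rho^{-1}-\rho}{\rho^{-k-2}-\rho^{k+2}}\ge(1-\rho^2)\rho^{k+1}.
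$$
Hence $\theta_{\rm F}=\lambda e^{\rm T}O_k\cdots O_1e=\lambda\langle a,a'\rangle$, with $\lambda=(\kappa^{-1}+c_*)^{1/2}/(c_*\det T)\ge2/\det T$. □

Place the fixed rows first, followed by the blocks in an order to be specified. Fix the seed of an $(R,r)$-procedure. A *message* is the state at the end of a block, and the *transcript* $\tau$ is the list of all messages. Each message is a function of the earlier messages and of the matrix of its block, and the output is a function of $\tau$. Let $\mathbb P_0$ make all the matrices independent and Haar distributed.

**Lemma A.2.** (i) *Under $\mathbb P_0$, given the transcript up to any fixed time, the matrices are independent. Each is Haar distributed conditionally on a set, and this set changes only when its own block is read. If the set has measure $e^{-D}$, then ${\rm E}D\le Rrp$.*

(ii) *Suppose that a law $\mathbb P_1$ of the matrices and a number $\Delta>0$ satisfy*
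$$
\mathbb P_1(\langle a,a'\rangle>3\Delta)\ge0.95,\qquad\mathbb P_0(\langle a,a'\rangle<\Delta)\ge0.95 .
$$
*Suppose also that, for every seed, the two laws of $\tau$ are within $1/5$ in total variation. Then the procedure cannot estimate $\langle a,a'\rangle$ within $\Delta$, with probability at least $2/3$, for all values of the matrices.*

*Proof.* Given the earlier messages, a new message restricts one matrix only. By induction, the matrices compatible with a partial transcript form a product set. A message increases the corresponding $D$ by minus the logarithm of its conditional probability. The mean increase is a conditional entropy, so it is at most $rp\log2$. This proves (i).

If the conclusion of (ii) failed, the estimate would exceed $2\Delta$ with probability at least $0.63$ under $\mathbb P_1$ and at most $0.37$ under $\mathbb P_0$. This contradicts the total variation bound. □

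Let $\mathcal M_K$ be the set of $N\times N$ matrices with norm at most $1$ and rank at most $K$.

**Lemma A.3.** *Let $\log N\le K\le N/2$. Let $A$ be Haar distributed conditionally on a set of measure $e^{-D}$, and let $(X,Y)$ be a random pair in $\mathcal M_K^2$ independent of $A$. There is an orthogonal projection $\Pi$ of rank at most $K$, depending only on $A$ and on auxiliary variables independent of everything else, such that*
$$
{\rm E}\|XA(I-\Pi)Y\|\le C\Big(\frac KN+\frac D{KN}\Big)^{1/2}.
$$
*If $A$ is Haar distributed, then also ${\rm E}\|XAY\|\le C(K/N)^{1/2}$.*

*Proof.* Choose measurably $1/4$-nets, each of at most $9^K$ points, in the unit spheres of the row space of $X$ and the column space of $Y$. Call the resulting pairs $(u,v)$ the tests of $(X,Y)$. For any matrix $G$, if $u^{\rm T}Gv\le\epsilon$ for all tests, then $\|XGY\|\le2\epsilon$. A uniform point of the unit sphere in $\mathbb R^d$ has first coordinate above $\epsilon$ with probability at most $e^{-d\epsilon^2/2}$. A union bound and integration give the last assertion.

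For the first assertion, put $\epsilon^2=4(5K+3\log N+D/K)/N$. Take independent copies $(X_t,Y_t)$, $1\le t\le N^2$, of $(X,Y)$, and start from $\Pi_1=0$. Say that step $t$ *fails* if some test $(u,v)$ of $(X_t,Y_t)$ has $u^{\rm T}A(I-\Pi_t)v>\epsilon$. If it fails and ${\rm rank}\,\Pi_t<K$, obtain $\Pi_{t+1}$ by adding the first such $v$ to the range. Otherwise put $\Pi_{t+1}=\Pi_t$.

Suppose that the rank reaches $K$. Then some sequence $(u_i,v_i)_{i\le K}$ of the at most $N^281^K$ tests satisfies $u_i^{\rm T}Av_i^\perp>\epsilon$ for all $i$, where $v_i^\perp$ is the component of $v_i$ orthogonal to $v_1,\dots,v_{i-1}$.

Fix the copies and one such sequence. Under Haar measure, given $Av_1,\dots,Av_{i-1}$, the vector $Av_i^\perp$ is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $N/2$. The sequence therefore has Haar probability at most $e^{-KN\epsilon^2/4}$. Under the actual law of $A$, the rank reaches $K$ with probability at most
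$$
e^D\big(N^281^Ke^{-N\epsilon^2/4}\big)^K\le1/N .
$$
When it does not reach $K$, fewer than $K$ steps fail. So the expected proportion of failed steps is at most $2/N$.

Let $\Pi=\Pi_t$ for an independent uniform index $t\le N^2$. For each $t$, the pairs $(X,Y)$ and $(X_t,Y_t)$ have the same law, and each is independent of $(A,\Pi_t)$. Hence $\|XA(I-\Pi)Y\|>2\epsilon$ with probability at most $2/N$, and the expectation is at most $2\epsilon+2/N$. □

For Theorem 3.3, take $m=4RL$, with $L$ chosen later. In each scan, let all blocks of odd index, primed or not, precede all blocks of even index. Define the segments
$$
G_l=A_{4Rl}\cdots A_{4R(l-1)+1},\qquad1\le l\le L,
$$
and put $\delta=\sqrt{Rrp}/N$.

**Lemma A.4.** *Suppose $\delta\le1/4$. Under $\mathbb P_0$, for each $l$ there is a number $\alpha_l=\alpha_l(\tau)$, with ${\rm E}\alpha_l\le CR\sqrt\delta$, that has the following property. Given $\tau$, the matrix $G_l$ can be coupled with a Haar matrix $G^\circ$ so that*
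$$
{\rm E}\{\|(G_l-G^\circ)v\|^2\mid\tau\}\le\alpha_l\|v\|^2\quad\text{for all }v\in\mathbb R^N.
$$
*The same holds for the primed segments.*

*Proof.* Let $K=\lceil\sqrt{Rrp}\,\rceil$, so that $\log N\le K\le N/2$. For a law $\nu$ on $SO(N)$, put
$$
[\nu]=\max_{X,Y\in\mathcal M_K}{\rm E}_{B\sim\nu}\|XBY\| .
$$
Divide the scans into $2R$ half-scans, so that block $j$ is read in half-scan $i$ exactly when $j\equiv i\pmod2$. Let $\tau_i$ be the transcript after half-scan $i$. Let $j_0=4Rl-2R$, which is even, and let $B_i=A_{j_0+i}\cdots A_{j_0-i}$. We claim that
$$
{\rm E}\,[{\rm Law}(B_i\mid\tau_{i+1})]\le C(2i+1)\sqrt\delta,\qquad0\le i\le2R-1.\tag{A.2}
$$

For $i=0$, the matrix $A_{j_0}$ is still Haar distributed given $\tau_1$, so Lemma A.3 applies.

Let $i\ge1$ and write $A_\pm=A_{j_0\pm i}$. Choose $X$ and $Y$, as functions of $\tau_{i+1}$, to attain the maximum. The left side of (A.2) is then ${\rm E}\|XA_+B_{i-1}A_-Y\|$. The blocks of $A_\pm$ are not read in half-scan $i+1$. So $X$ and $Y$ are functions of $\tau_i$ and of the matrices other than $A_\pm$.

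Condition on $\tau_i$. The pair $(XA_+B_{i-1},Y)$ is independent of $A_-$, and Lemma A.3 gives a projection $\Pi_-$. The pair $(X,B_{i-1}A_-\Pi_-Y)$ is then independent of $A_+$, and Lemma A.3 gives a projection $\Pi_+$. By Lemma A.2(i) and Jensen's inequality, each application has mean error at most $C\sqrt\delta$. Therefore
$$
{\rm E}\|XA_+B_{i-1}A_-Y\|\le2C\sqrt\delta+{\rm E}\|\Pi_+B_{i-1}A_-\Pi_-\| .
$$
Given $\tau_i$, the pair $(\Pi_+,A_-\Pi_-)\in\mathcal M_K^2$ depends only on $A_\pm$ and auxiliary variables, so it is independent of $B_{i-1}$. The last term is thus at most ${\rm E}[{\rm Law}(B_{i-1}\mid\tau_i)]$. This proves (A.2).

Now condition on $\tau=\tau_{2R}$, and write $G_l=AB$ with $A=A_{4Rl}$ and $B=B_{2R-1}$. By (F1), couple $A$ with a Haar matrix $A^\circ$, independently of $B$. The matrix
$$
S={\rm E}\{(A-A^\circ)^{\rm T}(A-A^\circ)\mid\tau\}
$$
satisfies $0\preceq S\preceq4I$ and ${\rm tr}\,S\le CD/N$, where $D$ belongs to $A$ as in Lemma A.2. If $\Pi$ projects on the leading $K$ eigenvectors of $S$, then $S\preceq4\Pi+({\rm tr}\,S/K)I$.

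The matrix $G^\circ=A^\circ B$ is Haar distributed. For a unit vector $v$, we have $\|\Pi Bv\|^2\le\|\Pi Bv\|$, and so
$$
{\rm E}\{\|(G_l-G^\circ)v\|^2\mid\tau\}={\rm E}\{(Bv)^{\rm T}S(Bv)\mid\tau\}\le4[{\rm Law}(B\mid\tau)]+\frac{CD}{KN}=:\alpha_l .
$$
The bound on ${\rm E}\alpha_l$ follows from (A.2) and ${\rm E}D\le Rrp$. □

Write $G\mu$ for the image of $\mu$ under a rotation $G$. The next lemma shows that a nearly uniform distribution is cheap to rotate. Its proof uses a skew-symmetric gradient field, a device familiar from nonreversible diffusions (see [18]).

**Lemma A.5.** *If $\mu$ has a smooth positive density and $G,G^\circ\in SO(N)$, then*
$$
W_2^2(G\mu,G^\circ\mu)\le\frac{\pi^2}{4(N-2)^2}\,{\rm tr}\{(G-G^\circ)\mathcal I(\mu)(G-G^\circ)^{\rm T}\}.
$$

*Proof.* Write $G^{\circ{\rm T}}G=\exp(\Omega)$, where $\Omega$ is skew-symmetric with rotation angles in $[-\pi,\pi]$. Since $|t|\le(\pi/2)|e^{{\rm i}t}-1|$ on this interval,
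$$
\Omega^{\rm T}\Omega\preceq\frac{\pi^2}4(G-G^\circ)^{\rm T}(G-G^\circ).\tag{A.3}
$$

For a smooth function $f$ on the sphere, we claim that
$$
{\rm div}\{(I-vv^{\rm T})\Omega\nabla f\}=(N-2)\langle\Omega v,\nabla f\rangle.\tag{A.4}
$$
Let $(e_i)$ be an orthonormal basis of the tangent space at $v$. For any $\mathbb R^N$-valued field $Z$,
$$
{\rm div}\{(I-vv^{\rm T})Z\}=\sum_i\langle e_i,\partial_iZ\rangle-(N-1)\langle Z,v\rangle .
$$
Take $Z=\Omega\nabla f$ and use $\partial_i\nabla f=({\rm Hess}f)e_i-\langle\nabla f,e_i\rangle v$. The Hessian contributes zero, because it is symmetric and $\Omega$ is skew. The rest of the sum is $-\langle\Omega v,\nabla f\rangle$, and $\langle Z,v\rangle=-\langle\Omega v,\nabla f\rangle$. This proves (A.4).

Let $f_s$ be the density of $\mu_s=\exp(s\Omega)\mu$. Then $\partial_sf_s=-\langle\Omega v,\nabla f_s\rangle$. By (A.4), $\partial_sf_s+{\rm div}(f_sV_s)=0$ for the smooth tangent field
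$$
V_s=\frac{(I-vv^{\rm T})\Omega\nabla\log f_s}{N-2}.
$$
The flow of $V_s$ therefore carries $\mu_0$ to $\mu_1$. Since $\Omega$ commutes with $\exp(s\Omega)$,
$$
W_2^2(G\mu,G^\circ\mu)=W_2^2(\mu_1,\mu_0)\le\int_0^1\!\!\int\|V_s\|^2d\mu_s\,ds\le\frac{{\rm tr}\{\Omega\,\mathcal I(\mu)\Omega^{\rm T}\}}{(N-2)^2}.
$$
Now apply (A.3). □

For a law $\nu$ on $SO(N)$, let $\nu*\mu$ be the law of $Gv$ for independent $G\sim\nu$ and $v\sim\mu$. Put $t_0=1/(N-1)$.

**Lemma A.6.** *Suppose that $G\sim\nu$ can be coupled with a Haar matrix $G^\circ$ so that ${\rm E}\|(G-G^\circ)v\|^2\le\alpha\|v\|^2$ for all $v$. Then every law $\mu$ on the sphere satisfies*
$$
W_2^2(\nu*P_{t_0}\mu,\sigma)\le C\alpha\,W_2^2(\mu,\sigma).
$$

*Proof.* Let $\bar\mu=P_{t_0}\mu$. The mixtures of $G\bar\mu$ and of $G^\circ\bar\mu$ are $\nu*\bar\mu$ and $\sigma$. By the joint convexity of $W_2^2$, Lemma A.5 and (F2),
$$
W_2^2(\nu*\bar\mu,\sigma)\le{\rm E}W_2^2(G\bar\mu,G^\circ\bar\mu)\le CN^{-2}\alpha\,{\rm tr}\,\mathcal I(\bar\mu)\le C\alpha W_2^2(\mu,\sigma).\qquad\square
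$$

*Proof of Theorem 3.3.* (i) *Parameters.* Put $\Lambda=p/r\ge(R\log p)^{100}$ and $L=\lceil24\ell\rceil$. Then $L\le25\ell\le\log p/(4\log\log p)$ and $k=8RL$. For large $p$,
$$
N\ge\frac{p}{CR\log p}\ge p^{0.98},\qquad \delta\le CR^{3/2}\Lambda^{-1/2}\log p\le\frac14 .
$$
Lemma A.4 gives ${\rm E}\alpha_l\le C(R\log p)^{7/4}\Lambda^{-1/4}\le\Lambda^{-1/5}$. Call $\tau$ *good* if all $2L$ numbers $\alpha_l$, primed or not, are at most $\Lambda^{-1/10}$. By Markov's inequality, $\tau$ is good with $\mathbb P_0$-probability at least $1-2L\Lambda^{-1/10}=1-o(1)$. Here and below, $o(1)$ is uniform in $R$, $r$, the procedure and the seed.

(ii) *The posterior is nearly uniform after smoothing.* Under $\mathbb P_0$, let $\mu_\tau={\rm Law}(a\mid\tau)$ and $\nu_l={\rm Law}(G_l\mid\tau)$. The segments are independent given $\tau$, and the semigroup commutes with rotations. Hence $P_{Lt_0}\mu_\tau$ is obtained from the point mass at $e$ by applying the maps $\mu\mapsto\nu_l*P_{t_0}\mu$ in turn. For good $\tau$ and large $p$, Lemma A.6 gives
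$$
W_2^2(P_{Lt_0}\mu_\tau,\sigma)\le4(C\Lambda^{-1/10})^L\le4\Lambda^{-L/12}\le4p^{-2}.
$$
Let $t_1=(L+1)t_0$, and let $f_\tau$ be the density of $P_{t_1}\mu_\tau$. By (F2) and Pinsker's inequality, ${\rm TV}(f_\tau\sigma,\sigma)\le Cp^{-1/2}$. The same bound holds for the density $f'_\tau$ defined from $a'$.

(iii) *The alternative.* Let $\mathbb P_1$ have density $h_{2t_1}(a,a')$ relative to $\mathbb P_0$. Under $\mathbb P_0$, the vectors $a$ and $a'$ are independent given $\tau$. By the semigroup property, the likelihood ratio of the transcript is
$$
\frac{\mathbb P_1(\tau)}{\mathbb P_0(\tau)}=\int f_\tau f'_\tau\,d\sigma\ge\int\{\min(f_\tau,1)+\min(f'_\tau,1)-1\}\,d\sigma .
$$
For good $\tau$ this is at least $1-Cp^{-1/2}$. The total variation distance between the two laws of $\tau$ equals ${\rm E}_0\{1-\mathbb P_1(\tau)/\mathbb P_0(\tau)\}_+$, so it is $o(1)$.

(iv) *Separation.* Under $\mathbb P_0$, the variable $\langle a,a'\rangle$ has mean $0$ and variance $1/N$. Spherical harmonics of degrees one and two have eigenvalues $-(N-1)$ and $-2N$. Hence, under $\mathbb P_1$, the mean is $e^{-2(L+1)}$ and the second moment is
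$$
N^{-1}+(1-N^{-1})e^{-4Nt_1}\le N^{-1}+e^{-4(L+1)} .
$$
The variance is again at most $1/N$. Put $\Delta=e^{-2(L+1)}/4=p^{-o(1)}$. Then $\Delta\sqrt N\to\infty$, and Chebyshev's inequality verifies the remaining conditions of Lemma A.2(ii). By Lemma A.1,
$$
\mathcal E(R,r)\ge\lambda\Delta\ge c(1-\rho)\rho^{200R\ell+1}e^{-50\ell}.
$$
Since $R\ell\ge1$, the theorem follows. □

For Theorem 3.5, take $m=R+1$ and order the blocks as $A_m,\dots,A_1,A'_m,\dots,A'_1$.

**Lemma A.7.** *With this order, under $\mathbb P_0$,*
$$
{\rm E}W_2^2({\rm Law}(a\mid\tau),\sigma)\le CR^3rp/N^2,
$$
*and the same holds for $a'$.*

*Proof.* Let $a_j=A_j\cdots A_1e$, and now let $\tau_t$ be the transcript after scan $t$. Put $d_t^2={\rm E}W_2^2({\rm Law}(a_{t+1}\mid\tau_t),\sigma)$, so that $d_0=0$.

For $1\le t\le R$, let $\tau'$ be the transcript just after block $t+1$ is read in scan $t$. Blocks $1,\dots,t$ have not yet been read in this scan. Hence ${\rm Law}(a_t\mid\tau')={\rm Law}(a_t\mid\tau_{t-1})$.

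Given $\tau'$, use independent auxiliary variables to couple $a_t$ optimally with $v\sim\sigma$, and to couple $A_{t+1}$ with a Haar matrix $A^\circ$ as in (F1). The rest of scan $t$ does not involve $A_{t+1}$. So $A^\circ$ is Haar distributed given $(\tau_t,v)$, and $A^\circ v\sim\sigma$ given $\tau_t$. Moreover,
$$
\|a_{t+1}-A^\circ v\|\le\|a_t-v\|+\|(A_{t+1}-A^\circ)v\| .
$$
Given $\tau'$, the vector $v$ is uniform and independent of $(A_{t+1},A^\circ)$. The last term therefore has second moment ${\rm E}\|A_{t+1}-A^\circ\|_{\rm HS}^2/N\le CRrp/N^2$. Thus $d_t\le d_{t-1}+C\sqrt{Rrp}/N$, and we sum over $t$. □

*Proof of Theorem 3.5.* If the constant in the hypothesis is small, then $N\ge p/(10R)\ge8$. Under $\mathbb P_0$, put
$$
\xi=(\chi a+g)/\sqrt2,
$$
where $\chi^2$ is chi-squared with $N$ degrees of freedom, $g\sim N(0,I)$, and both are independent of everything else. Define $\xi'$ likewise. These two vectors are independent standard normal vectors, and they are also independent given $\tau$.

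Given $\tau$, couple $a$ optimally with $v\sim\sigma$. Convexity of relative entropy gives
$$
{\rm KL}({\rm Law}(\xi\mid\tau)\|N(0,I))\le\tfrac12{\rm E}(\chi^2\|a-v\|^2\mid\tau).
$$
By Lemma A.7, the mutual information between $\tau$ and $(\xi,\xi')$ under $\mathbb P_0$ is at most $CR^3rp/N\le CR^4r$.

Define $\mathbb P_1$ as follows. Draw $(\xi,\xi')$ as in (F4), with correlation $\phi$. Then draw $(\chi,A_1,\dots,A_m)$ from its $\mathbb P_0$-conditional law given $\xi$, and independently draw the primed variables given $\xi'$.

The conditional law of $\tau$ given $(\xi,\xi')$ does not depend on $\phi$. It is that of a two-party protocol with $2R$ turns, where a turn consists of the messages from one side in one scan. By the product structure in Lemma A.2, the conditional law $\pi_i$ of turn $i$ depends only on the earlier turns and on the speaker's vector. Let $\pi_i'$ be its $\mathbb P_0$-law given the earlier turns alone. By the chain rule, $\sum_i{\rm E}_0{\rm KL}(\pi_i\|\pi_i')\le CR^4r$.

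Using shared draws from $\pi'_i$ and (F3), the parties can generate $\tau$ exactly by exchanging indices. Under $\mathbb P_0$ the expected total length is at most $CR^4r$. Abort if the length would exceed $B=\lceil C'R^4r\rceil$, where $C'$ makes the $\mathbb P_0$-probability of aborting at most $1/20$.

For fixed shared draws, the aborted protocol has at most $2^{B+2}$ transcripts. Take $\phi=1/(20\sqrt{B+2})$. By (F4) and Pinsker's inequality, its two transcript laws are within $1/20$ in total variation. Hence, for every set $\mathcal A$,
$$
\mathbb P_0(\tau\in\mathcal A)\le\mathbb P_0(\tau\in\mathcal A,\text{ no abort})+\tfrac1{20}\le\mathbb P_1(\tau\in\mathcal A)+\tfrac1{10}.
$$

Under $\mathbb P_1$, the vectors $\chi a$ and $\chi'a'$ are jointly normal, each standard, with coordinatewise correlation $\phi/2$. So $\chi\chi'\langle a,a'\rangle/N$ has mean $\phi/2$ and variance at most $2/N$. Each of $\chi^2/N$ and $\chi'^2/N$ has mean $1$ and variance $2/N$. Also $N\phi^2\ge c'p/(R^5r)$ for an absolute constant $c'$, and the hypothesis makes this as large as required. By Chebyshev's inequality, Lemma A.2(ii) applies with $\Delta=\phi/8$. Lemma A.1, with $k=2R+2$, gives $\mathcal E(R,r)\ge\lambda\phi/8$, as claimed. □

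*Proof of Theorem 4.1.* Constants may now depend on $\kappa$ and $a_0$. Theorem 3.3 gives $\mathcal E\ge e^{-CR\ell}$. Theorem 3.5 gives the lower bound in (ii), and also $\mathcal E\ge e^{-C(R+\log p)}$. This proves both lower bounds.

For the upper bounds, take $s=\lfloor r/(R\log p)^4\rfloor$ and $\Lambda=p/r$. For large $p$, the storage condition of Theorem 3.2 holds and $2p/s\le\Lambda^{1.1}$. Also $\zeta=1/\cosh(2R\log\rho)\le e^{-cR}$.

For (i), take $L=\lfloor\ell/3\rfloor$. Then $(2p/s)^{L/2}\le p^{1/5}$, and so
$$
\epsilon_{s,L}\le C\{\zeta^{\ell/3}+\zeta L(2p/s)^{L/2}p^{-1/2}\}\le C(e^{-cR\ell}+e^{-cR}p^{-1/4})\le Ce^{-c\Phi}.
$$

For (ii), we have $\zeta\le2\rho^{2R}\le2/\Lambda$, so $\zeta\sqrt{2p/s}\le1/2$ for large $p$. Take $L=\lceil\log p\rceil$. Then $\zeta^L\le s^{-1/2}$, and
$$
\epsilon_{s,L}\le9\sqrt\kappa\,\zeta/\sqrt s\le C(R\log p)^2\rho^{2R}/\sqrt r .\qquad\square
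$$

*Proof of Theorem 4.3.* Use the parameters from the proof of Theorem 3.3. Since $\ell\le1/\eta$, the numbers $k$, $1/\lambda$ and $1/\Delta$ are bounded. Constants may now depend on $\kappa$, $R$ and $\eta$. That proof shows that $\langle a,a'\rangle$ cannot be estimated within $\Delta$. It uses only the order of the blocks and the fact that, for a fixed seed, each block depends on its own matrix alone.

Write (A.1) as $H=\sum_{j=0}^kH_j$, where $H_0$ is the fixed diagonal part. By [2], there is a multiset $\mathcal U\subset\{-1,1\}^p$ of size $O(p^2)$ whose coordinates are unbiased and four-wise independent. For each $j$ and each $w\in\mathcal U$, include $2J$ copies of the covariate
$$
x=\sqrt{k+1}\,H_j^{1/2}w .
$$
Give response $1$ to $J$ of these copies if $j\ge1$, and to $J+e_*^{\rm T}w$ of them if $j=0$. The other responses are $0$.

The Gram matrix of these data is $H$. With $t=2/(J\sqrt{k+1})$ and $b$ as in Lemma A.1,
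$$
\frac1n\sum_i(v^{\rm T}x_i)^4\le3(k+1)\|v\|^4,\qquad\frac1n\sum_i\big(y_i-\tfrac12\big)x_i=\frac t4\,b .
$$
The logistic cumulant function satisfies $|\dot\psi(s)-\frac12-\frac s4|\le|s|^3/48$ and $\ddot\psi(s)\ge\frac14-\frac{s^2}{16}$. By Hölder's inequality, the gradient of the average loss at $\beta^*=tH^{-1}b$ has norm at most $Ct^3$. The Hessian is at least $I/(8\kappa)$ on a ball of fixed radius about $0$.

For small $t$, the minimizer therefore exists, is unique, has norm at most $1$, and lies within $Ct^3$ of $\beta^*$. Thus
$$
|\theta_{\rm F}-t\lambda\langle a,a'\rangle|\le Ct^3 .
$$
Fix $J$ so large that $Ct^3\le t\lambda\Delta/2$. An estimate of $\theta_{\rm F}$ within $\epsilon_0\le t\lambda\Delta/2$ would then give $\langle a,a'\rangle$ within $\Delta$, which is impossible. Since $n=2J(k+1)|\mathcal U|=O(p^2)$, this proves (i).

For (ii), draw any number of independent observations from the empirical distribution of these data. Its parameter $\theta_0$ is the coefficient $\theta_{\rm F}$ above. The labels $(j,w,y)$ of the observations have a law that does not depend on the matrices, so they can be included in the seed. For an order-invariant procedure, sorting the sample into the prescribed order of blocks does not change the law of the output. After sorting, each block depends only on the seed and its own matrix. The same contradiction follows. □
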